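# Beam Search in Time Sublinear in the Beam Size for Finite-State and Pushdown Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Meister et al. (2020) treat the output of beam search as the object to be computed, and they compute it faster by best-first ordering. In the worst case their algorithm still handles $k$ hypotheses per step. We ask whether the structure that makes exact search tractable also allows beam search to be reproduced *without enumerating the beam*. For finite-state scoring models, we return exactly the output of $n$ steps of beam search in $\tilde O(n(m+\sqrt{km}))$ arithmetic operations, where $m$ is the vocabulary size times the largest number of distinct states on a beam. For pushdown models, where all $k$ hypotheses may have different stacks, we need time $k^{3/4}$ times a polynomial in the model size. With two stacks, no exponent below $1$ is possible unless the Strong Exponential Time Hypothesis fails. Finally, we prove that the best exponent of $k$ for finite-state models equals the limiting exponent of counting $d$-SUM. It is below $1/2$ if and only if, for some $d$, that problem has exponent below $d/2$.

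## 1 Introduction

Beam search was designed as an approximation to exact search, but in language generation its output is often better than the exact optimum (Stahlberg and Byrne, 2019). Meister et al. (2020) therefore take that output, the *$k$-optimal hypothesis*, as the target of decoding. Their best-first beam search finds it while skipping hypotheses that cannot matter.

The savings depend on the input. Suppose that outputs have a fixed length $n$ and that each step offers two tokens, with weights between $-1-\frac1{2n}$ and $-1$. Then every hypothesis outscores all longer ones, so best-first beam search visits $\min(k,2^t)$ hypotheses of each length $t<n$. This happens even if the model has a single state.

In a footnote, Meister et al. observe that Markov structure speeds up exact search. We ask the corresponding question for their target: **is there an analogue of the Viterbi algorithm for the $k$-optimal hypothesis?** Recombining hypotheses that share a state does not give one, because it frees slots on the beam and changes the result. Caching model calls is exact, but it leaves $k$ hypotheses to process per step. To our knowledge, no earlier exact method is sublinear in $k$ in the worst case.

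The answer depends on the model's memory (Tab. 1). Neither of our algorithms requires monotonic scores.

| Model | Upper bound | Limit on the exponent of $k$ |
|---|---|---|
| Finite-state | $k^{1/2}$ (Theorem 4.5) | equals the $d$-SUM counting exponent (Theorem 6.5) |
| One stack | $k^{3/4}$ (Theorem 5.3) | at least the finite-state exponent |
| Two stacks | $k$ (beam search) | $1$ under SETH (Proposition 6.6) |

*Table 1: Time to find the $k$-optimal hypothesis, up to factors polynomial in the model size.*

The results are theoretical, and we report no experiments. They concern wide beams over models such as taggers, $n$-gram models and shift-reduce parsers with bounded features. They give no gain when the state is the entire prefix.

## 2 Sequence Transduction

**Notation.** Fix an input, a vocabulary $\mathcal V$ and a maximum length $n$. The score $s(y)$ of a hypothesis $y$ is the sum of the weights of its tokens. Finished hypotheses are padded with EOS at weight $0$, and every hypothesis shorter than $n$ has an extension.

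We assume that distinct hypotheses of equal length have distinct scores. For integer weights, lexicographic tie-breaking reduces to this case: replace the weight $w$ of token $i\in\{0,\dots,|\mathcal V|-1\}$ at step $t$ by $|\mathcal V|^nw+i|\mathcal V|^{n-t}$. This adds $O(n\log|\mathcal V|)$ bits.

**Beam search.** Let $B_0=\{\text{BOS}\}$. The candidate set $C_t$ consists of all one-token extensions of $B_{t-1}$, and $B_t$ consists of its $k$ best members. Throughout, "the $k$ best" means all members if there are fewer than $k$.

**Definition 2.1** (*$k$-optimal hypothesis*; Meister et al., 2020). The $k$-optimal hypothesis is the best member of $B_n$.

The *threshold* $\tau_t$ is the $k$-th best score in $C_t$, or $-\infty$ if $|C_t|<k$. A hypothesis *survives* if each of its nonempty prefixes meets the threshold for its length. Thus $B_t$ is the set of survivors of length $t$.

**Scoring.** We consider two classes of models. Both may depend on the input and on the time step.

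**Definition 2.2** (*Finite-state model*). Each hypothesis has a state. Its length and state determine the allowed tokens, their weights and the resulting states.

Hypotheses are then paths from the root of a *trellis*, whose vertices are pairs (length, state).

**Definition 2.3** (*Pushdown model*). Each hypothesis has a state and a nonempty stack. Its *surface* is the triple (length, state, top symbol). The surface determines the allowed tokens. For each token it also determines the weight, the next state, and a string of at most two symbols that replaces the top symbol.

Consider a continuation $\sigma=e_1\cdots e_j$ that starts at length $i$. Write $w(\sigma)$ for its weight, and define its *requirement*
$$r(\sigma)=\max_{1\le l\le j}\bigl(\tau_{i+l}-w(e_1\cdots e_l)\bigr).$$
The empty continuation has requirement $-\infty$. If $y$ survives, then
$$y\sigma\text{ survives}\iff s(y)\ge r(\sigma).\tag{1}$$
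Requirements compose by
$$r(\sigma\sigma')=\max\{r(\sigma),\,r(\sigma')-w(\sigma)\}.\tag{2}$$

**Lemma 2.4** (Dominance). *Let $y,y'$ be survivors ending at the same trellis vertex, with $s(y')\ge s(y)$. If $y\sigma$ survives, then so does $y'\sigma$, with at least the same score. Consequently, if a survivor is among the $a$ best at its vertex, so is each of its prefixes.*

*Proof.* The first claim follows from (1). For the second, $a$ survivors that beat a prefix would extend to $a$ survivors that beat the whole hypothesis. ∎

Once the thresholds of a finite-state model are known, a Viterbi pass that discards prefixes below them finds the $k$-optimal hypothesis. The difficulty is that each threshold is an order statistic of a set defined by all the earlier ones.

**Cost.** In §§3–4, one model call reveals the outgoing edges of a vertex. Arithmetic on scores and comparisons of states take unit time. In §§5–6, the model is an explicit transition table with integer weights, and $S$ is the bit length of this table together with $k$. There, $O^*$ hides factors polynomial in $S$, and $-\infty$ is coded by a sufficiently negative integer. All algorithms are deterministic.

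## 3 Implicit Beam Search

We store part of the beam and describe the rest by sorted lists that share storage. Fix an integer parameter $a\ge1$.

### 3.1 Heads and Sidetracks

Let $B(v)$ be the set of survivors ending at vertex $v$. Vertices without survivors are discarded. The *head* $H(v)$ consists of the $a$ best members of $B(v)$. If $|B(v)|\ge a$, let $h(v)$ be the $a$-th best.

For an edge $e$ leaving $u$, put $\kappa(e)=s(h(u))+w(e)$, or $-\infty$ if $h(u)$ does not exist. Every vertex other than the root chooses an incoming edge of largest $\kappa$ as its *principal* edge. The other edges are *sidetracks*.

In a survivor $\pi e\gamma$, a sidetrack $e$ leaving $u$ is *late* if $\pi\notin H(u)$. We store two subsets of $B(v)$:

- $T(v)$ contains the survivors with no late sidetrack.
- $M(v)$ contains the survivors $h(u)e\gamma$, where $e$ is a sidetrack and $\gamma$ is a possibly empty path of principal edges.

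By Lemma 2.4, $H(v)\subseteq T(v)$. Hence $H(v)$ consists of the $a$ best members of $T(v)$.

Let $e_1$ be the principal edge into $v$, let $e$ range over the sidetracks into $v$, and let $u_e$ be the start of $e$. Before the threshold at $v$ is applied, the two sets are
$$T(u_{e_1})\,e_1\ \cup\ \bigcup_e H(u_e)\,e\qquad\text{and}\qquad M(u_{e_1})\,e_1\ \cup\ \{h(u_e)\,e: h(u_e)\text{ exists}\}.\tag{3}$$

### 3.2 Rows

While computing $\tau_t$, we redirect all edges of step $t$ to an auxiliary vertex $z$ with threshold $-\infty$. Then $B(z)=C_t$, and the definitions above apply to $z$.

A *suffix* is a path ending at $z$. A suffix $\sigma$ starting at $u$ is *full* if $h(u)$ exists and $h(u)\sigma\in C_t$. Its *key* is then $s(h(u)\sigma)$. A *row* is a full suffix whose first edge is a sidetrack. It represents the candidates
$$R(\sigma)=\{\pi\sigma:\ \pi\in T(u)\setminus H(u),\ s(\pi)\ge r(\sigma)\}.$$
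Their scores form a contiguous range of the sorted scores of $T(u)$, shifted by $w(\sigma)$.

> **Algorithm 1** Implicit beam search
>
> Set $T(\text{root})=\{\text{BOS}\}$ and $M(\text{root})=\emptyset$. For $t=1,\dots,n$:
>
> 1. Call the model at every remaining vertex of depth $t-1$.
> 2. Build $T(z)$ and $M(z)$ by (3).
> 3. Visit rows in nonincreasing order of key, until $\lceil k/a\rceil$ have been visited or none remain.
> 4. Let $\tau_t$ be the $k$-th best score in $T(z)$ and the visited sets $R(\sigma)$, or $-\infty$ if they have fewer than $k$ members in total.
> 5. Build $T(v)$ and $M(v)$ at depth $t$ by (3), removing scores below $\tau_t$.
>
> Return the best survivor of length $n$, using Viterbi back-pointers.

### 3.3 Implementation Details

We store the scores in each $T(v)$ and $M(v)$ as a balanced search tree with subtree sizes, together with an additive offset. Each entry of $M(v)$ also records its last sidetrack. The trees are made persistent by path copying (Driscoll et al., 1989).

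Appending a principal edge to a whole set only changes its offset. Insertion, splitting at a threshold, and queries by rank or value take logarithmic time. They leave earlier versions intact, so several vertices can share one predecessor's tree.

For each vertex and each $j$, we also store the start, weight and requirement of the principal path of length $2^j$ ending there, if it exists. By (2), these tables take $O(\log n)$ time per vertex to build. They give the weight and requirement of any principal path in $O(\log n)$ time.

## 4 Algorithm Analysis

### 4.1 Correctness

Fix a step $t$, and assume that all earlier thresholds are correct.

**Lemma 4.1.** *The set $T(z)$ and the sets $R(\sigma)$, over all rows $\sigma$, partition $C_t$. Every member of $R(\sigma)$ scores below the key of $\sigma$.*

*Proof.* By (1), all these sets lie in $C_t$. Let $y\in C_t\setminus T(z)$. Cut $y=\pi\sigma$ just before its first late sidetrack, at vertex $u$. Then $\pi\in T(u)\setminus H(u)$, so $h(u)$ exists and beats $\pi$. By dominance, $\sigma$ is a row and its key exceeds $s(y)$. Also $y\in R(\sigma)$.

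Conversely, if $y\in R(\sigma)$, then $\sigma$ begins with the first late sidetrack of $y$. So $y$ determines $\sigma$. ∎

The next lemma explains the choice of principal edges.

**Lemma 4.2.** *If $J$ distinct rows have key at least $\rho$, then at least $aJ$ candidates score at least $\rho$.*

*Proof.* Call a suffix *heavy* if at least $a$ candidates of score at least $\rho$ end with it. By dominance, this holds exactly when the suffix is full with key at least $\rho$. Deleting the first edge of a heavy suffix leaves a heavy suffix.

Suppose that $e\sigma$ is heavy, where $e$ enters $v$. Let $e_1$ be the principal edge into $v$. Since $\kappa(e_1)\ge\kappa(e)>-\infty$, the hypothesis $h(u_{e_1})e_1$ exists and scores at least as much as $h(u_e)e$. It therefore survives, and dominance shows that $e_1\sigma$ is heavy too.

For each of the $J$ rows, prepend principal edges for as long as the suffix stays heavy. By the preceding paragraph, the result has no heavy extension by one edge. Hence it is not a proper suffix of any heavy suffix.

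The $J$ results are distinct, because deleting their leading principal edges recovers the rows. So no candidate ends with two of them, and each accounts for at least $a$ candidates. ∎

**Lemma 4.3.** *Let $L=\log(2nk|\mathcal V|)$. Rows can be listed in nonincreasing order of key, with their start vertices, weights and requirements, in $O(L)$ time for each of the first $k$ rows.*

*Proof.* Write a row uniquely as $e\gamma\sigma'$, where $\gamma$ consists of principal edges and $\sigma'$ is empty or begins with a sidetrack. Call $\sigma'$ its parent. Heaviness is preserved when leading edges are deleted, so a nonempty parent is a row with at least the same key. The rows thus form a heap-ordered tree under the empty suffix.

Suppose that $\sigma'$ starts at $v$. By (1), its children correspond bijectively to the entries $\mu=h(u)e\gamma$ of $M(v)$ with $s(\mu)\ge r(\sigma')$. The key of such a child is $s(\mu)+w(\sigma')$. Rank queries in $M(v)$ therefore give the children in sorted order. The recorded edge $e$, the tables for $\gamma$, and (2) give each child's weight and requirement.

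Start a priority queue with the best child of the empty suffix. When a row is popped, push its best child and its next sibling, if they exist. ∎

**Theorem 4.4.** *On a finite-state model, Algorithm 1 returns the $k$-optimal hypothesis.*

*Proof.* If all rows are visited, step 4 sees all of $C_t$ by Lemma 4.1. Otherwise, let $\rho$ be the last key visited. By Lemma 4.2, at least $k$ candidates score at least $\rho$. By Lemma 4.1, none of them lies in an unvisited row. In both cases $\tau_t$ is correct. Induction on $t$ and Lemma 2.4 finish the proof. ∎

### 4.2 Runtime

**Theorem 4.5.** *For a finite-state model, let $q$ be the largest number of distinct states on a beam, and let $m=q|\mathcal V|$. The $k$-optimal hypothesis can be found with at most $nq$ model calls and*
$$O\bigl(n\,(m+\sqrt{km}\,)\,L^2\bigr)$$
*further operations. The value of $q$ need not be known.*

*Proof.* A step has at most $m$ edges, and every tree has at most $k|\mathcal V|$ entries. Each sidetrack causes at most $a+1$ insertions, so steps 2 and 5 take $O(maL)$ time. With $J=\lceil k/a\rceil$, step 3 takes $O(JL)$ time.

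The $k$-th best element of $p$ sorted lists can be selected with $O(p\log 2k)$ operations and accesses (Frederickson and Johnson, 1982; Kaplan et al., 2019). Each access costs $O(L)$ here, so step 4 takes $O(JL^2)$ time. Choosing $a=\lceil\sqrt{k/m}\rceil$ gives the bound.

If $q$ is unknown, try the guesses $1,2,4,\dots$, caching model calls. Restart whenever a beam has more states than the guess. The costs form a geometric sum. ∎

Since $q\le k$, this bound never exceeds the $nk|\mathcal V|$ of standard beam search by more than logarithmic factors.

## 5 Pushdown Scoring Functions

A pushdown model can be viewed as a trellis whose states include the whole stack. But then $q$ may equal $k$, and Theorem 4.5 gains nothing. Dominance also fails between hypotheses that merely share a surface, since their stacks differ below the top. It does hold until the top cell is popped, and we show that this is enough.

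Suppose that $\tau_1,\dots,\tau_{t-1}$ are known. Set the threshold of step $t$ to a trial value, and let $Z\le k|\mathcal V|$ be the number of survivors of length $t$. If we can compute $Z$, then binary search finds $\tau_t$ in $O^*(1)$ trials.

**Moves.** A *move* from a hypothesis of length less than $t$ is a continuation that stops when the stack first falls below its initial height, or at length $t$ if that comes first. Every continuation to length $t$ factors uniquely into moves. A move never reads below the initial top cell. So the available moves, with their weights and requirements, depend only on the surface.

**Leaders.** The *leaders* of a surface are the $a$ best survivors with that surface. If there are $a$ leaders, the surface's *table* contains the moves whose requirement is at most the lowest leader's score. Otherwise the table is empty. In particular, every move that a non-leader can make and survive is in the table.

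For a survivor $\pi$, let $F(\pi)$ count its surviving continuations to length $t$ whose moves all lie in the corresponding tables. If $\pi$ has length $t$, then $F(\pi)=1$.

**Lemma 5.1.** *Let $\pi$ range over the leaders of length less than $t$, and let $e$ range over the tokens for which $\pi e$ survives. Then*
$$Z=F(\text{BOS})+\sum_{\pi}\Bigl(\sum_e F(\pi e)-F(\pi)\Bigr).\tag{4}$$

*Proof.* If $\pi$ ranges over all survivors of length less than $t$, the right side telescopes to $Z$. It remains to show that a non-leader $\pi$ contributes zero.

Take any surviving continuation of $\pi$ to length $t$. Let its first move be $\sigma$ and its first token be $e$. The move $\sigma$ is in the table.

For every proper prefix $\sigma'$ of $\sigma$, append $\sigma'$ to the $a$ leaders that share the surface of $\pi$. The results survive, have the same surface as $\pi\sigma'$, and outscore it. So $\pi\sigma'$ is a non-leader too.

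The factorization that starts at $\pi e$ splits the rest of $\sigma$ into at most two moves. These start at non-leaders, so they lie in their tables. After $\sigma$, the two factorizations coincide. The continuation is therefore counted in $F(\pi)$ exactly when it is counted in $F(\pi e)$. ∎

Only $O^*(a)$ values of $F$ appear in (4). Each fixes an initial stack, which turns it into a counting problem on a small graph with large sets of parallel edges.

A *bundled graph* is an acyclic graph of size $O^*(1)$ with a source, an initial score, and some terminal vertices without outgoing arcs. Each arc carries a *bundle* of segments, whose requirements and weights are integers of $O^*(1)$ bits. A *route* follows a path and chooses one segment on each arc. Survival is governed by (1).

We assume that surviving routes from the source to the same vertex have distinct scores. We also assume that each bundle has been preprocessed for *rectangle queries*: its segments with $(r,w)$ in an axis-parallel rectangle can be counted in $O^*(1)$ time and listed in $O^*(1)$ time each.

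**Lemma 5.2.** *In a bundled graph:*

1. *The $\ell$ best surviving routes from the source to each vertex can be found in $O^*(\ell)$ time.*
2. *The number $F$ of surviving routes from the source to terminals can be found in $O^*((1+F)^{2/3})$ time.*

*Proof.* (1) Let $P(v)$ be the required list. By dominance, its routes extend routes in the lists of the predecessors of $v$. One rectangle query per listed route and arc counts the surviving extensions above any given score. Binary search finds the cutoff, and we list the extensions that meet it.

(2) Let $U(v)$ be the multiset of the $\ell$ smallest requirements of routes from $v$ to terminals. At a terminal, $U(v)=\{-\infty\}$.

Prepending a segment $\sigma$ changes a requirement $g$ into $\max\{r(\sigma),g-w(\sigma)\}$. This is nondecreasing in $g$, so $U(v)$ is determined by the lists of the successors of $v$. For fixed $g$, an upper bound on this expression defines a rectangle. We find the $\ell$-th smallest value by binary search, list the smaller values, and pad with copies of the $\ell$-th. If there are fewer than $\ell$ values, we list them all. This takes $O^*(\ell)$ time.

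Let $x_v$ be the lowest score in $P(v)$. Call $\ell$ *too small* if some $v$ has $|P(v)|=|U(v)|=\ell$ and $x_v\ge\max U(v)$. In that case $F\ge\ell^2$. Starting from $1$, double $\ell$ until it is no longer too small. Then $\ell\le\max\{1,2\sqrt F\}$.

The routes in the terminal lists $P(v)$ are counted directly. Every other surviving route to a terminal splits uniquely as $p\sigma\sigma'$, where $p\in P(u)$, the segment $\sigma$ lies on an arc $u\to v$, and $p\sigma\notin P(v)$. Here $|P(v)|=\ell$ and $r(\sigma')<x_v$. Since $\ell$ is not too small, all requirements below $x_v$ occur in $U(v)$ with their full multiplicities. So, for each such arc, we must count the triples $(p,\sigma,g)$ with $p\in P(u)$, $g\in U(v)$ and
$$r(\sigma)\le s(p),\qquad g\le s(p)+w(\sigma)<x_v.\tag{5}$$

Rank $P(u)$ by decreasing score and $U(v)$ by increasing value. Restrict the ranks of $p$ and $g$ to $[2^i,2^{i+1})$ and $[2^j,2^{j+1})$. There are $O^*(1)$ such blocks. Let $p^*$ and $g^*$ have ranks $2^i$ and $2^j$, and let
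$$\Sigma=\{\sigma:\ r(\sigma)\le s(p^*),\ g^*\le s(p^*)+w(\sigma)\}.$$
Every triple in the block that satisfies (5) has $\sigma\in\Sigma$. Moreover, each $\sigma\in\Sigma$ survives together with any of the first $2^i$ prefixes and any of the first $2^j$ suffixes. Hence
$$2^i\cdot|\Sigma|\cdot2^j\le F.$$

One query gives $|\Sigma|$, and we skip the block if it is zero. Otherwise, enumerate the two coordinates that correspond to the two smallest of these three factors. This gives at most $F^{2/3}$ pairs. For each pair, count the values of the third coordinate that satisfy (5). This takes a rectangle query for $\sigma$, or binary search for $p$ or $g$. ∎

**Theorem 5.3.** *For a pushdown model given as a table with integer weights, the $k$-optimal hypothesis can be found in $O^*(k^{3/4})$ time.*

*Proof.* We maintain the thresholds and the leaders for all lengths below $t$. Consider one trial at step $t$.

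*Building the tables.* Fix a surface with $a$ leaders. A prefix of a move that survives from the lowest leader survives from all $a$ leaders. There are thus at most $k|\mathcal V|/a$ such prefixes of each length, and depth-first search builds all tables in $O^*(k/a)$ time.

Divide each table into bundles by the move's final length, final state and outcome. The outcome is either that the initial top cell was popped or, if it was not, the final top symbol. Range trees (Bentley, 1980) support rectangle queries with polylogarithmic overhead after near-linear preprocessing, which also takes $O^*(k/a)$ time.

*Counting.* Call the leaders of length less than $t$, and their surviving one-token extensions, *anchors*. There are $A=O^*(a)$ anchors. After any sequence of moves from an anchor $\pi$ that stops before length $t$, the stack is a bottom portion of the stack of $\pi$.

Thus $F(\pi)$ counts routes in a bundled graph. Its nonterminal vertices are triples (length, state, height), and its terminals are the surfaces of length $t$. Its bundles are the ones already built, which all anchors share.

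Each survivor has at most $n+1$ prefixes, so $\sum_\pi F(\pi)\le(n+1)Z=O^*(k)$. By Lemma 5.2 and concavity, evaluating (4) takes time
$$O^*\Bigl(\sum_\pi(1+F(\pi))^{2/3}\Bigr)=O^*\bigl(A+A^{1/3}k^{2/3}\bigr).$$

*Updating the leaders.* Once $\tau_t$ is known, rebuild the tables with this threshold. Take a survivor of length $t$, and take its longest proper prefix that is a leader. Such a prefix exists because BOS is a leader. One more token gives an anchor, and all later moves start at non-leaders. So the survivor is a route in that anchor's graph.

For each anchor, list its $a$ best routes to each terminal. Remove duplicates, and keep the $a$ best for each surface. This finds the new leaders in $O^*(a^2)$ time.

There are $O^*(1)$ trials in all, so the total time is $O^*(k/a+a^{1/3}k^{2/3}+a^2)$. Take $a=\lceil k^{1/4}\rceil$, and return the best leader of length $n$. ∎

## 6 Hardness

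Let $\alpha$ be the infimum of the exponents $c\ge0$ for which the $k$-optimal hypothesis of every finite-state model can be found in $O^*(k^c)$ time. Theorem 4.5 gives $\alpha\le1/2$.

In *counting $d$-SUM*, the input is $d$ lists of at most $N$ integers, each of absolute value below $2^b$. Repetitions are allowed. The task is to count the tuples, with one entry from each list, that sum to zero. For fixed $d\ge2$, let $c_d$ be the infimum of the $c$ for which this can be done in time $N^c\,\mathrm{poly}(b)$. Reading the input forces $c_d\ge1$, and meet-in-the-middle gives $c_d\le\lceil d/2\rceil$.

### 6.1 From Counting to Beam Search

**Lemma 6.1.** *Take $d$ nonempty lists of at most $N$ negative integers, with $N\ge2$, and integers $\theta\le0$ and $j\ge1$. Let $Z$ count the tuples with sum at least $\theta$. In polynomial time one can build a model with nonpositive weights, $N+2$ tokens and at most two states per depth, on which beam search with $k=2j$ finds the highest-scoring hypothesis exactly when $Z<j$.*

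*Proof.* Two tracks leave the root. Each has one vertex per depth, with these edges:

| Step | Tuple track | Probe track |
|---|---|---|
| $i\le d$ | weight $2x$ for each entry $x$ of list $i$ | weight $0$ |
| $d+1$ | two edges of weight $0$ | weight $2\theta-1$ |
| $d+2$ (EOS) | weight $2\theta-1$ | weight $0$ |

The probe track carries a single hypothesis. It has the best score at every step except possibly step $d+1$. So it is the exact optimum, and beam search returns it exactly when it survives that step.

By induction, the beam at each step $i\le d$ holds the probe and the $k-1$ best partial tuples. Indeed, a prefix of one of the $k-1$ best partial tuples is itself among the $k-1$ best of its length.

At step $d+1$, exactly $2\min\{Z,k-1\}$ candidates therefore beat the probe. Since $k-1\ge j$, this number is below $k=2j$ exactly when $Z<j$. ∎

**Corollary 6.2.** *With $k$ in binary, deciding whether beam search misses the exact optimum is #P-hard under Turing reductions. This holds for monotonic models with four tokens and two states per depth.*

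*Proof.* Counting the subsets of nonnegative integers $a_1,\dots,a_d$ with sum at most $W$ is #P-hard (see Dyer et al., 1993). Use the lists $\{-1,-1-a_i\}$ and $\theta=-d-W$. Binary search on $j$ finds $Z$. ∎

### 6.2 From Beam Search to Counting

We first recall a standard way to replace inequalities by equations (Vassilevska and Williams, 2009; Nederlof et al., 2012).

**Lemma 6.3.** *Fix $d$. Consider tuples $(\sigma_1,\dots,\sigma_d)$ from $d$ lists, subject to at most $d$ constraints of the form $\sum_i f_i(\sigma_i)\ge1$, with integer values $|f_i|<2^b$. Counting these tuples reduces to $\mathrm{poly}(b)$ instances of counting $d$-SUM, with the same list sizes and $O(b)$-bit entries.*

*Proof.* For one constraint, put $E_l=\sum_i\lfloor f_i(\sigma_i)/2^l\rfloor$. Then
$$E_b\le0\qquad\text{and}\qquad 2E_{l+1}\le E_l\le2E_{l+1}+d.$$
So $E_0\ge1$ exactly when some $l<b$ has $E_l\ge1$ and $E_{l+1}\le0$. This $l$ is unique, and it satisfies $1\le E_l\le d$ and $-d<E_{l+1}\le0$.

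The constraint is thus a disjoint union of at most $bd^2$ pairs of equations. All constraints together give at most $(bd^2)^d$ disjoint systems, each of at most $2d$ equations. Pack each system into one equation by using a sufficiently large base. ∎

The next reduction must handle $n$ thresholds and exponentially many paths. It covers the survivors by polynomially many products of $d$ short lists.

**Lemma 6.4.** *For every fixed $d\ge2$, we have $\alpha\le c_d/d$.*

*Proof.* Suppose that the thresholds before step $t$ are known. Give the auxiliary vertex $z$ of §3.2 a trial threshold, and let $Z$ count the survivors at $z$. It suffices to decide whether $Z\ge k$, because $O^*(1)$ such tests determine all thresholds.

Put $N=\lceil k^{1/d}\rceil$. For a vertex $u$ and a score $x$, let $P(u,x,v)$ be the set of paths from $u$ to $v$ with requirement at most $x$. A path in this set is *leading* if it is among the $N$ of largest weight. As in Lemma 2.4, prefixes of leading paths are leading. A path in the set is *critical* if it is not leading but all its proper prefixes are.

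Every critical path is a leading path followed by one edge. For given $(u,x)$, an $N$-best Viterbi pass therefore lists all leading and critical paths in $O^*(N)$ time.

An *itinerary* is a sequence of vertices $v_0,\dots,v_j$, starting at the root, with associated scores defined as follows. Set $x_0=0$. For $i\ge1$, require that the set $X_i$ of critical paths in $P(v_{i-1},x_{i-1},v_i)$ be nonempty, and set
$$x_i=x_{i-1}+\text{the }N\text{-th largest weight in }P(v_{i-1},x_{i-1},v_i).$$
Let $Y$ be the set of leading paths in $P(v_j,x_j,z)$. The vertices determine the scores, so there are $O^*(1)$ itineraries with $j\le d$.

*Claim 1. Every survivor at $z$ has exactly one factorization $\sigma_1\cdots\sigma_{j+1}$ along an itinerary, with $\sigma_i\in X_i$ for $i\le j$ and $\sigma_{j+1}\in Y$.*

We cut from left to right, maintaining $w(\sigma_1\cdots\sigma_i)\le x_i$. By (1), the remaining path lies in $P(v_i,x_i,z)$. If it is leading, it has no critical prefix and must be the last factor. Otherwise it has exactly one critical prefix, which must be $\sigma_{i+1}$. This prefix is nonempty, and its weight is at most the $N$-th largest. So the invariant is preserved and the process terminates.

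*Claim 2. If an itinerary with $j=d$ has $Y\neq\emptyset$, then $Z\ge k$.*

On each of its $d$ legs, choose any of the $N$ leading paths. By induction, the concatenation survives to $v_i$ with score at least $x_i$. Appending a fixed member of $Y$ gives $N^d\ge k$ distinct survivors.

If the condition of Claim 2 holds, we answer yes. Otherwise every factorization in Claim 1 has $j<d$, since after $d$ cuts the remaining path would belong to $P(v_d,x_d,z)$. Then $Z$ is the sum, over itineraries with $j<d$, of the number of tuples in $X_1\times\dots\times X_j\times Y$ satisfying
$$w(\sigma_1)+\dots+w(\sigma_{i-1})\ge r(\sigma_i)\qquad(1\le i\le j+1).$$
Pad with singleton lists and apply Lemma 6.3. This gives $O^*(1)$ instances of counting $d$-SUM, with lists of size $O^*(k^{1/d})$ and entries of $O^*(1)$ bits. Since $c_d\ge1$, the total time is $O^*(k^{c/d})$ for every $c>c_d$. ∎

**Theorem 6.5.** *The finite-state exponent satisfies*
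$$\alpha=\lim_{d\to\infty}\frac{c_d}{d}=\inf_{d\ge2}\frac{c_d}{d}.$$
*In particular, $\alpha<1/2$ if and only if $c_d<d/2$ for some $d$.*

*Proof.* Lemma 6.4 gives $\alpha\le\inf_d c_d/d$. Conversely, take $c>\alpha$ and an algorithm that runs in time $O(k^cS^{c'})$.

Given a $d$-SUM instance, subtract $2^b$ from every entry and put $\theta=-d2^b$. The answer is the number of tuples with sum at least $\theta$, minus the number with sum at least $\theta+1$. By Lemma 6.1, binary search finds both numbers with $O(d\log N)$ runs. Each run has $k\le2N^d$ and, for fixed $d$, size $S=O(N(b+\log N))$.

Hence $c_d\le cd+c'$, where $c'$ does not depend on $d$. It follows that $\limsup_d c_d/d\le c$. Now let $c$ tend to $\alpha$. ∎

### 6.3 Two Stacks

Extend Definition 2.3 so that a transition reads and rewrites the tops of two stacks. The Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi, 2001) implies that, for every $\delta>0$, CNF satisfiability on $N$ variables cannot be decided in time $2^{(1-\delta)N}$ times a polynomial in the formula size.

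**Proposition 6.6.** *Under SETH, there is no $\delta>0$ for which the $k$-optimal hypothesis of every two-stack model can be found in $O^*(k^{1-\delta})$ time.*

*Proof.* The first $N$ tokens push an arbitrary assignment onto one stack, and all later tokens are forced. For each clause, transfer the assignment to the other stack, recording in the state whether the clause is satisfied. The time step identifies the current clause and variable. Charge $-1$ for each violated clause.

The model has polynomial size. With $k=2^N$ nothing is pruned, so the $k$-optimal score is zero exactly when the formula is satisfiable. ∎

## 7 Related Work

The closest work is that of Meister et al. (2020), who define the target studied here. Their algorithm and the stopping rule of Huang et al. (2017) avoid hypotheses that are irrelevant to the result. Ours account for relevant hypotheses without listing them.

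Lazy merging (Huang and Chiang, 2005) avoids generating all $k|\mathcal V|$ candidates, but it still produces the $k$ best at each step. Huang and Sagae (2010) merge shift-reduce hypotheses through a graph-structured stack. Our surfaces and moves rest on the same locality. Their beam holds merged states, so its output can differ from that of ordinary beam search.

Sidetracks and persistent sharing along principal paths come from Eppstein's (1998) algorithm for the $k$ shortest paths. With $a=1$ and no pruning, our tree of rows is essentially his construction. We choose principal edges by the $a$-th best prefix and carry earlier thresholds through the structure. Square-root savings for sums go back to Horowitz and Sahni (1974) and to selection in $X+Y$ (Frederickson and Johnson, 1982).

Mihalák et al. (2013) show that counting paths below a single weight threshold in an acyclic graph is #P-complete. Our tuple track is the same kind of chain of parallel edges. The probe track makes the count visible in the one hypothesis that beam search returns.

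Several nearby barriers have recently fallen. Alman and Vassilevska Williams (2026) count 3-SUM solutions in truly subquadratic time, whereas Theorem 6.5 would need $c_3<3/2$. The algorithms for Subset Sum below meet-in-the-middle (Li and Ye, 2026; OpenAI, 2026) concern an unbounded number of two-element lists. We know of no fixed $d$ with $c_d<d/2$. Theorem 6.5 holds either way, and it would turn such an algorithm into a faster decoder.

## 8 Conclusion

The output of beam search can be computed exactly in time sublinear in the beam size for finite-state and pushdown models. Under SETH, a second stack rules out any polynomial saving. For finite-state models, the optimal exponent is that of counting $d$-SUM. For pushdown models it lies between that exponent and $3/4$, and its value remains open.
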